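# Optimal Sample Size and Rank Weights for Categorical Information-Geometric Optimization on Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime analyses on the categorical domain have so far treated one update rule on one benchmark at a time. We study information-geometric optimization without margins for $D$ dimensions and $K$ categories, with arbitrary non-negative rank weights. The learning rate, the weights and the sample size may all be adapted during the run, subject to a mild bound on the weight of a single sample. When $K$ grows at most polynomially in $D$ and tends to infinity, we prove that the best worst-case runtime over all linear functions is $(e/4+o(1))D^2K\ln^2K\ln D$ evaluations. Logarithmic weights, of the kind used in CMA-ES, approach this value. The corresponding constants are $e^2/8$ for UMDA and PBIL and $2$ for the categorical compact genetic algorithm. One explicit linear function is asymptotically the hardest for all these classes, and it is not KVal. On KVal, the optimal runtime with sample size at most $\lambda$ is $\Theta(D^2K\ln D\,(1+\ln^2K/\lambda))$. A sample size of order $\ln^2K$ is therefore necessary and sufficient for the best order there.

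## 1 Introduction

Many black-box problems, including neural architecture search (Akimoto et al., 2019), ask for one of $K$ categories in each of $D$ dimensions. Information-geometric optimization (IGO; Ollivier et al., 2017) turns the family of categorical distributions into an optimizer for such problems. An instance is specified by a sample size, a weight for each rank, and a learning rate. Examples are the categorical compact genetic algorithm (ccGA), the univariate marginal distribution algorithm (UMDA), and population-based incremental learning (PBIL). This paper asks which instance is best and how the answer depends on $K$.

### 1.1 Runtime Analysis on the Categorical Domain

For $K=2$ and a small learning rate $\eta$, Droste (2006) bounded the runtime of the compact genetic algorithm on linear functions by $O(D/\eta)$. Witt (2018) analyzed its domino convergence on BinVal.

For general $K$, Hamano et al. (2024) analyzed the ccGA on two linear functions, categorical OneMax and KVal. Their best bound on KVal is $O(D^2K^2\ln^2K\ln(DK))$. They left open the runtime on arbitrary linear functions, the most efficient learning rate, and the relation between $K$ and the optimal sample size.

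Other results also concern single benchmarks. On LeadingOnes with margins, Ben Jedidia et al. (2024) obtained $O(D^2K\ln^2K\ln D)$ for UMDA, and Adak and Witt (2025a) obtained $O(D^2K^2\ln^2K\ln^3D)$ for the ccGA. Adak and Witt (2025b) and Krejca and Witt (2026) treated multi-valued versions of OneMax.

Optimal rank weights are known for the one-step gain of evolution strategies in continuous domains (Arnold, 2006; Akimoto et al., 2020). On binary problems, Yamada et al. (2026) found experimentally that the best weights depend on the function, with CMA-ES weights performing well on BinVal. We know of no published bound covering all linear functions for general $K$, and of no runtime theorem identifying optimal weights on this domain.

### 1.2 Contributions

We analyze categorical IGO without margins, as Hamano et al. (2024) did for the ccGA. Runtimes count evaluations and hold with probability $1-o(1)$. Let
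$$N_0=D^2K\ln^2K\ln D .$$
Under the assumptions of Section 2, we show the following.

- **All linear functions.** With sample size at most $\lambda$, the best worst-case runtime is $(C_\lambda+o(1))N_0$, where the explicit constants $C_\lambda$ decrease to $e/4$. Logarithmic weights attain it, and no adaptation of the parameters improves it. The constants for the ccGA and for UMDA and PBIL are $2$ and $e^2/8$ (Theorems 1 and 2, Corollary 1).
- **KVal.** The best runtime with sample size at most $\lambda$ is $\Theta(D^2K\ln D\,(1+\ln^2K/\lambda))$ (Theorems 3 and 4).

Thus the sample size can save a factor $\ln^2K$ on KVal, but only a constant factor in the worst case.

The general upper bound combines the logarithmic potential of Hamano et al. (2024) with the Loomis–Whitney inequality. The total gain $D\ln K$ that this potential must make is reminiscent of Haldane's (1957) cost of selection. For genetic drift we use the weak-preference comparison of Doerr and Zheng (2020), and exponential test functions modeled on the branching diffusion of Feller (1951). Geometric groups of categories with stable ratios, which appear in our lower bound, were used for an upper bound by Krejca and Witt (2026).

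### 1.3 Organization of Paper

Section 2 defines the algorithms. Section 3 analyzes a single update, and Section 4 treats genetic drift. Sections 5 and 6 give the results on linear functions and on KVal, and Section 7 concludes. Appendix A states the known results we use. Appendix B proves the lemmas of Sections 3 and 4.

## 2 Categorical IGO

Let $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. A search point is a matrix $x\in\{0,1\}^{D\times K}$ with one-hot rows $x_d$. We write $x_d\in S$ if the category of dimension $d$ lies in $S\subseteq[K]$, and $x^{d\to k}$ for $x$ with this category replaced by $k$. Under $P_\theta$ the rows are independent and $\Pr(x_{d,k}=1)=\theta_{d,k}$. We put $\theta_d(S)=\sum_{k\in S}\theta_{d,k}$.

Initially $\theta^{(0)}_{d,k}=1/K$. Iteration $t$ draws $\lambda\ge2$ independent samples from $P_{\theta^{(t)}}$. It sorts them as $x^{\langle1\rangle},\dots,x^{\langle\lambda\rangle}$ by decreasing value of the objective $f$, breaking ties at random, and sets
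$$\theta^{(t+1)}=\theta^{(t)}+\sum_{i=1}^{\lambda}w_i\bigl(x^{\langle i\rangle}-\theta^{(t)}\bigr).\tag{1}$$
The learning rate is absorbed into the weights. By an *algorithm* we mean one of the following, neither of which needs a repair step.

- A *control* chooses, before each iteration, a sample size $\lambda=\lambda_t$ and weights $w=w^{(t)}$ with $w_1\ge\dots\ge w_\lambda\ge0$ and $\sum_iw_i\le1$. The choice may depend on the whole history and even on $f$. PBIL is the fixed choice $w_i=(\eta/\mu)\mathbf 1\{i\le\mu\}$, and UMDA is PBIL with $\eta=1$.
- The *ccGA* uses $w=(\eta,-\eta)$ throughout, with $(\eta K)^{-1}\in\mathbb N$.

In both cases $|w_i|\le w_1$, $\sum_iw_i\ge0$, and $\sum_i(w_i-w_\lambda)\le\|w\|_1\le1$.

The runtime $N_{\rm Hit}$ is the number of evaluations up to the end of the first iteration that samples the optimum. The $\sigma$-algebra $\mathcal F_t$ contains everything that precedes the samples of iteration $t$, including $\lambda_t$ and $w^{(t)}$. We write $\mathbb E_t$ for the conditional expectation, and $\theta,\theta'$ for $\theta^{(t)},\theta^{(t+1)}$.

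Objectives have a unique optimum $x^*$, which after relabeling has category 1 in every dimension. We call $f$ *monotone* if $f(x^{d\to1})\ge f(x)$ for all $x$ and $d$, with strict inequality for at least one $d$ whenever $x\ne x^*$. This includes LeadingOnes and every linear function $\sum_{d,k}\alpha_{d,k}x_{d,k}$ with a unique optimum.

All limits refer to $D\to\infty$, and $K$, $f$ and the algorithm may depend on $D$. Unless stated otherwise, we assume
$$K\to\infty,\qquad \ln K=O(\ln D).\tag{2}$$
An algorithm is *moderate* if $w_1\le\omega$ in every iteration, for a deterministic $\omega$ with
$$\omega\le K^{-1+o(1)}/\ln D.\tag{3}$$
For UMDA, (3) holds as soon as $\mu\ge K\ln D$. If $\ln K/\ln\ln D\to\infty$, it holds for all weights up to $1/K$, and hence for every ccGA.

With $H_n=\sum_{i\le n}1/i$, define
$$s_i=H_\lambda-H_{i-1}-1,\qquad \gamma=\sum_iw_is_i,\qquad \sigma^2=\sum_iw_i^2,\qquad C_\lambda=\frac{\lambda}{2\sum_i(s_i)_+^2}.$$
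The $s_i$ are the scores of Savage (1956). We will see that $\gamma$ is the guaranteed progress of an iteration and $\sigma^2$ is its genetic drift.

## 3 Lemmas Related to a Single Update

Give each sample $x$ the quantile
$$U=P_\theta(f>f(x))+Z\,P_\theta(f=f(x)),$$
where $Z$ is independent and uniform on $[0,1]$. Then $U$ is uniform on $[0,1]$, and the ranking sorts the quantiles as $U_1<\dots<U_\lambda$. For $q\in(0,1]$, let
$$g_q(x)=\Pr(U\le q\mid x),\qquad \theta^{[q]}=\mathbb E[x\,g_q(x)]/q .$$
Thus $\theta^{[q]}$ holds the marginals of the best $q$-fraction of $P_\theta$. The function $g_q$ depends on $x$ only through $f(x)$, and
$$g_q(x)>0\ \text{ and }\ f(x')>f(x)\quad\Longrightarrow\quad g_q(x')=1.\tag{4}$$
For $j<\lambda$, let $c_j=j(w_j-w_{j+1})\ge0$. Note that $\sum_{j<\lambda}c_j\le\|w\|_1\le1$.

**Lemma 1.**

(a) We have $\theta'=\bar\theta+\xi$, where $\mathbb E_t\xi=0$, $\mathbb E_t\xi_{d,k}^2\le9\lambda w_1^2\theta_{d,k}$, and
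$$\bar\theta=\theta+\sum_{j<\lambda}c_j\bigl(\theta^{[U_{j+1}]}-\theta\bigr).$$

(b) Given $\mathcal F_t$, the variable $\Gamma=\sum_{j<\lambda}c_j\ln(1/U_{j+1})$ has mean $\gamma$ and variance at most $\gamma$.

(c) We have $\sum_is_i^2\le\lambda$. The sequence $C_\lambda$ is non-increasing and tends to $e/4$.

The next lemma says that selecting the best $q$-fraction multiplies the probability of the optimum by at least $1/q$, even after all correlations are discarded.

**Lemma 2.** Let $f$ be monotone, $D\ge2$ and $P_\theta(x^*)>0$. Then $\theta^{[q]}_{d,1}\ge\theta_{d,1}$ for all $d$ and $q$. If $q\ge P_\theta(x^*)$, then
$$\prod_{d=1}^D\frac{\theta^{[q]}_{d,1}}{\theta_{d,1}}\ge\frac1q .$$

We say that $f$ *prefers* $S$ in dimension $d$ if $f(x^{d\to k})\ge f(x^{d\to k'})$ for all $x$, $k\in S$ and $k'\notin S$.

**Lemma 3.**

(a) For every $f$, $d$ and $S$, we have $\operatorname{Var}_t\theta'_d(S)\le\sigma^2$ and $\sum_k\operatorname{Var}_t\theta'_{d,k}\le2\sigma^2$.

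(b) Let $f$ prefer $S$ in dimension $d$, and let $G=\theta_d(S)$. Number the samples in the order drawn. Let $B_j$ indicate that sample $j$ has $x_d\in S$, and let $\hat w_j$ be the weight it receives. There is a random rearrangement $(w^0_j)$ of the weights, independent of $(B_j)$ given $\mathcal F_t$, such that $\hat w_j\ge w_j^0$ whenever $B_j=1$. Consequently
$$G'=G+\sum_jw^0_j(B_j-G)+\zeta,\qquad \zeta=\sum_jB_j(\hat w_j-w_j^0)\ge0,$$
and $\mathbb E_tG'\ge G$.

## 4 Tail Bounds on Genetic Drift

### 4.1 Survival of the Optimal Categories

The optimal categories survive as long as the accumulated $\sigma^2$ stays below $2/(K\ln D)$.

**Lemma 4.** Let $K\ge2$ be arbitrary, $f$ monotone, the weights fixed, and $\varepsilon\in(0,1]$ constant. Suppose that
$$n\to\infty,\qquad w_1K\ln D\to0,\qquad n\sigma^2\le\frac{2-\varepsilon}{K\ln D}.$$
Then, with probability $1-o(1)$, $\theta^{(t)}_{d,1}\ge\varepsilon^2/(64K)$ for all $d$ and all $t\le n$.

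### 4.2 Loss of an Optimal Category

For the converse we need a clock that works for adaptive weights. Throughout this subsection, the algorithm is moderate, $\varepsilon\in(0,1/100]$ is constant, and $N\le(DK)^3$ is a budget of evaluations. Iteration $t$ may rank its samples by any $\mathcal F_t$-measurable function. Let $\phi(z)=e^{-z}-1+z$ and
$$a_0=(1-\varepsilon)K\ln D,\qquad a_{t+1}=a_t+(1-\varepsilon)\sum_i\phi\bigl(a_t|w_i^{(t)}|\bigr).$$
Define the bounded stopping time
$$\tau=\min\{t: a_t\ge(DK)^4\ \text{ or }\ \lambda_0+\dots+\lambda_t>N\}.$$

**Lemma 5.** The following hold in every run.

(a) $\sum_{t<\tau}\sigma_t^2\le v$ for a deterministic $v=K^{-1+o(1)}$.

(b) For any non-negative vectors $b^{(t)}\in\mathbb R^{\lambda_t}$ with entries uniformly $O(\ln^2D)$,
$$\sum_{t<\tau}\sum_ib_i^{(t)}|w_i^{(t)}|\le(1+2\varepsilon)\sqrt{\frac{2\sum_{t<\tau}\|b^{(t)}\|_2^2}{K\ln D}}+O(\ln^3D).$$

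A run fails if many dimensions have no influence on the ranking until time $\tau$.

**Lemma 6.** Let $\mathcal W$ be a set of at least $D/\ln D$ dimensions. Consider a *surrogate run* in which iteration $t$ ranks by an $\mathcal F_t$-measurable function $\tilde f_t$. Assume that:

1. $\tilde f_t$ does not depend on the dimensions in $\mathcal W$;
2. $\tilde f_t(x)>\tilde f_t(x')$ implies $f(x)>f(x')$;
3. with probability $1-o(1)$, $\max_yP_{\theta^{(t)}}(\tilde f_t=y)\le e^{-\ln^2D}$ for all $t<\tau$.

Then the true run on $f$ satisfies $\Pr(N_{\rm Hit}\le N)=o(1)$.

Although single categories may be lost before $\tau$, large groups of categories keep their proportions.

**Lemma 7.** Let $S'\subseteq S\subseteq[K]$ with $|S|\ge K^\varepsilon$, and let $\tau'\le\tau$ be a stopping time. Suppose that every ranking function used before $\tau'$ prefers $S$ in dimension $d$ and does not distinguish the categories of $S$ there. Then, for large $D$, with probability at least $1-K^{-\varepsilon/3}$,
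$$\theta^{(\tau')}_d(S)>0\quad\text{and}\quad\left|\frac{\theta^{(\tau')}_d(S')}{\theta^{(\tau')}_d(S)}-\frac{|S'|}{|S|}\right|\le\frac{\varepsilon^2}2 .$$

## 5 Runtime Analysis on Linear Functions

### 5.1 Upper Tail Bound of the Runtime

#### 5.1.1 Main Result and Outline of the Proof

The potential $X^{(t)}=\sum_d\ln\theta^{(t)}_{d,1}$ can increase by at most $D\ln K$. By Lemma 2, selection increases it by about $\gamma$ or more per iteration until the optimum is sampled, whatever the function is. Lemma 4 then determines how large the weights may be.

**Theorem 1.** Let $K\ge2$ be arbitrary and $\varepsilon\in(0,1)$ constant. Consider an algorithm with fixed weights such that $\gamma>0$ and
$$\frac{\sigma^2}{\gamma}\le\frac{2-\varepsilon}{DK\ln K\ln D},\qquad \rho:=\frac{\lambda w_1^2}{\sigma^2}=o(\ln K\ln D).\tag{5}$$
Then, on every monotone function,
$$\Pr\left(N_{\rm Hit}\le(1+\varepsilon)\frac{\lambda D\ln K}{\gamma}\right)=1-o(1).$$

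The second condition in (5) is automatic for constant $\lambda$. For UMDA and PBIL, $\rho=\lambda/\mu$.

#### 5.1.2 Details of the Proofs

*Proof of Theorem 1.* Let $\delta=\varepsilon/20$ and $n=\lceil(1+3\delta)D\ln K/\gamma\rceil$. We first check the assumptions of Lemma 4.

Lemma 1(c) and $\sigma^2\le w_1$ give $\gamma\le\sigma\sqrt\lambda\le\lambda w_1\le\rho$. Hence $n\to\infty$, and $n\sigma^2\le(2-\varepsilon/2)/(K\ln D)$ for large $D$. Moreover $w_1=\sqrt\rho\,\sigma/\sqrt\lambda\le\sqrt\rho\,\sigma^2/\gamma$, so $w_1K\ln D\to0$. Thus, with $\kappa=\varepsilon^2/256$, the event
$$E=\{\theta^{(t)}_{d,1}\ge\kappa/K\text{ for all }d\text{ and }t\le n\}$$
has probability $1-o(1)$.

For $y\ge1$ and $y+z>0$,
$$\ln(y+z)\ge\ln y+\frac z{y+z}\ge\ln y+\frac zy-\frac{z^2}{y+z}.$$
Also $z(1-1/y)\le z^2/(4\delta)+\delta(1-1/y)^2\le z^2/(4\delta)+\delta\ln y$. Therefore
$$\ln(y+z)\ge(1-\delta)\ln y+z-\frac{z^2}{4\delta}-\frac{z^2}{y+z}.\tag{6}$$

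On $E$, we apply (6) with $y=\bar\theta_{d,1}/\theta_{d,1}$ and $z=\xi_{d,1}/\theta_{d,1}$. Lemma 2 gives $y\ge1$. If the iteration does not sample $x^*$, all its quantiles are at least $P_\theta(x^*)$. Concavity of the logarithm and Lemma 2 then give
$$\sum_d\ln\frac{\bar\theta_{d,1}}{\theta_{d,1}}\ge\sum_{j<\lambda}c_j\sum_d\ln\frac{\theta_{d,1}^{[U_{j+1}]}}{\theta_{d,1}}\ge\Gamma .$$
So if $E$ occurs and the first $n$ iterations miss $x^*$, then
$$D\ln K\ge X^{(n)}-X^{(0)}\ge(1-\delta)\sum_{t<n}\Gamma_t+\sum_{d,\,t<n}\frac{\xi^{(t)}_{d,1}}{\theta^{(t)}_{d,1}}-\frac K{\delta\kappa}\sum_{d,\,t<n}\frac{(\xi^{(t)}_{d,1})^2}{\theta^{(t)}_{d,1}}.\tag{7}$$

In the last two sums we omit the terms with $\theta^{(t)}_{d,1}<\kappa/K$, which changes nothing on $E$. We estimate the three terms with Lemma 1.

- The $\Gamma_t$ are independent and identically distributed. By Chebyshev's inequality, their sum is at least $(1+2\delta)D\ln K$ with probability $1-o(1)$.
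- For each $d$, the middle sum is a martingale with variance at most $9\rho n\sigma^2K/\kappa=o(\ln K)$. The middle term therefore has expected absolute value $o(D\ln K)$.
- The last term has expectation $O(DK\rho n\sigma^2)=o(D\ln K)$.

Since $(1-\delta)(1+2\delta)>1$, inequality (7) has probability $o(1)$. Finally, $n\le(1+\varepsilon)D\ln K/\gamma$ for large $D$. ∎

### 5.2 Lower Tail Bound of the Runtime

#### 5.2.1 Main Result and Outline of the Proof

KVal compares one-hot matrices row by row. Our hard function, *transposed KVal*, compares them column by column, starting with the worst category. With $D'=D-\lceil D/\ln D\rceil$, it is the linear function
$$f_{\rm TKV}(x)=-\sum_{d\le D'}\sum_{k=1}^K2^{kD+d}x_{d,k}+\sum_{d>D'}x_{d,1}.$$

On this function, selection removes only a small part of the probability mass of each dimension at a time. This is the situation in which Lemma 2 is tight. Meanwhile the last $D-D'$ dimensions have almost no influence on the ranking, and Lemma 6 applies to them.

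**Theorem 2.** Let $0<C<C_*$ be constants, and consider a moderate algorithm. Suppose that for each weight vector $w$ it uses, there is a non-negative $b\in\mathbb R^\lambda$ with entries uniformly $O(\ln\lambda)$ and
$$\gamma\le\sum_ib_i|w_i|,\qquad\|b\|_2^2\le\frac{\lambda}{2C_*}.\tag{8}$$
Then $\Pr(N_{\rm Hit}\le CN_0)=o(1)$ on $f_{\rm TKV}$.

By Lemma 1(c), every control satisfies (8) with $b_i=(s_i)_+$ and $C_*=e/4$.

#### 5.2.2 Details of the Proofs

Fix a small constant $\varepsilon\le1/100$. Let $K_r=\lceil(1-\varepsilon)^rK\rceil$, and let $R$ be the largest $r$ with $(1-\varepsilon)^rK\ge K^\varepsilon$. For large $D$,
$$(1-2\varepsilon)\ln K\le\varepsilon R\le\ln K,\qquad K_r/K_{r-1}=1-\varepsilon+o(1)\quad(r\in[R]).$$
Define
$$F_{d,r}=\theta_d([K_r]),\qquad f_r(x)=-\sum_{d\le D'}\sum_{k>K_r}2^{kD+d}x_{d,k}.$$
The entries $x_{d,k}$ in this sum are the binary digits of $-f_r(x)$. Distinct values of $f_r$ differ by at least $2^{(K_r+1)D+1}$, which exceeds the range of $f_{\rm TKV}-f_r$. Hence $f_r(x)>f_r(x')$ implies $f_{\rm TKV}(x)>f_{\rm TKV}(x')$.

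**Lemma 8.** Suppose an iteration ranks by $f_r$, and let $\mathcal G=\{d\le D':F_{d,r}\ge1-2\varepsilon\}$. Then
$$\sum_{d\in\mathcal G}\mathbb E_t[F'_{d,r}-F_{d,r}]\le\gamma+4\sqrt\varepsilon\,\|w\|_1 .$$

*Proof.* Let $\chi(x)=\sum_{d\in\mathcal G}(\mathbf 1\{x_d\in[K_r]\}-F_{d,r})$. By Lemma 1(a) and (b), it suffices to prove, for $g=g_q$,
$$\mathbb E[g\chi]\le q\ln(1/q)+4\sqrt\varepsilon\,q.\tag{9}$$
The right side is concave in $q=\mathbb Eg$. We may therefore fix the dimensions outside $\mathcal G$, and let $q>0$ denote the conditional mean of $g$.

Call a product set $A=\prod_{d\in\mathcal G}S_d$ a box. Conditioning $\theta_d$ on $S_d$ changes any probability by at most $1-\theta_d(S_d)\le\ln(1/\theta_d(S_d))$. Thus
$$\mathbb E[\mathbf 1_A\chi]\le P_\theta(A)\ln\frac1{P_\theta(A)}.\tag{10}$$

Let $y$ be a worst point among those with positive probability and $g>0$. List the digits of $y$ that equal one and have $d\in\mathcal G$, in decreasing significance, as $(d_1,k_1),\dots,(d_m,k_m)$. Define the following sets.

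- $\mathcal B_i$ contains the points that agree with $y$ on all digits more significant than $(d_i,k_i)$.
- $A_i=\mathcal B_i\cap\{x_{d_i,k_i}=0\}$ for $i\le m$.
- $A_{m+1}$ contains the points that agree with $y$ on all digits.

The $A_i$ are disjoint boxes. By (4), almost surely
$$g=\mathbf 1_{A_1}+\dots+\mathbf 1_{A_m}+g(y)\mathbf 1_{A_{m+1}}.$$
Let $q\pi_i$ be the mean of the $i$-th term, so that $\sum_i\pi_i=1$. By (10) and $g(y)\le1$,
$$\mathbb E[g\chi]\le\sum_iq\pi_i\ln\frac1{q\pi_i}=q\ln\frac1q+q\sum_i\pi_i\ln\frac1{\pi_i}.$$

On $\mathcal B_i$, dimension $d_i$ is conditioned only to lie in $[k_i]$, and $k_i>K_r$. Hence $P_\theta(A_i\mid\mathcal B_i)\ge F_{d_i,r}\ge1-2\varepsilon$. All later boxes lie in $\mathcal B_i\setminus A_i$, so $\sum_{j>i}\pi_j\le2\varepsilon\sum_{j\ge i}\pi_j$. It follows that $\pi_i\le(2\varepsilon)^{i-1}$. Jensen's inequality now gives
$$\sum_i\pi_i\ln\frac1{\pi_i}\le2\ln\sum_i\sqrt{\pi_i}\le2\ln\frac1{1-\sqrt{2\varepsilon}}\le4\sqrt\varepsilon,$$
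which proves (9). ∎

*Proof of Theorem 2.* We use Section 4.2 with $N=CN_0$.

**The surrogate run.** Let $\tau_0=0$. For $r\in[R]$, phase $r$ starts at $\tau_{r-1}$ and ranks by $f_r$. It ends at the first time $\tau_r\ge\tau_{r-1}$ at which either $\tau$ is reached or
$$\sum_{d\le D'}\min\{F_{d,r},1-F_{d,r}\}<\ln^2D.\tag{11}$$
After $\tau_R$ we continue with $f_R$.

The value $f_r(x)$ determines, for each $d\le D'$, whether $x_d\in[K_r]$. During phase $r$, each value therefore has probability at most
$$\prod_{d\le D'}\max\{F_{d,r},1-F_{d,r}\}\le e^{-\ln^2D}.$$
By Lemma 6 with $\mathcal W=[D]\setminus[D']$, it remains to show $\Pr(\tau_R<\tau)=o(1)$.

**Typical dimensions.** During phase $r$, split the change of $F_{d,r}$ into its accumulated drift and a martingale. The drift is non-negative by Lemma 3(b). Call $d\le D'$ *typical* if, for every $r\in[R]$:

- this martingale stays in $[-\varepsilon^2,\varepsilon^2]$; and
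- $|F_{d,r}/F_{d,r-1}-(1-\varepsilon)|\le\varepsilon^2$ at time $\tau_{r-1}$.

For given $d$ and $r$, the first property fails with probability at most $v/\varepsilon^4$, by Lemmas 3(a) and 5(a) and Doob's inequality. The second fails with probability at most $K^{-\varepsilon/3}$, by Lemma 7 with $S=[K_{r-1}]$ and $S'=[K_r]$. Since $R=O(\ln K)$, each dimension is typical with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ all but $o(D)$ dimensions are typical. We show that this event excludes $\tau_R<\tau$.

**The progress required.** Suppose $\tau_R<\tau$. By (11), all but $R\varepsilon^{-2}\ln^2D=o(D)$ dimensions satisfy $\min\{F_{d,r},1-F_{d,r}\}\le\varepsilon^2$ at $\tau_r$ for every $r$. Consider such a dimension that is also typical.

We show by induction that $F_{d,r}\ge1-\varepsilon^2$ at $\tau_r$, starting from $F_{d,0}=1$. The claim for $r-1$ implies that $F_{d,r}$ starts phase $r$ in $[1-\varepsilon-2\varepsilon^2,\,1-\varepsilon+\varepsilon^2]$. It then stays at least $1-\varepsilon-3\varepsilon^2\ge1-2\varepsilon$ throughout the phase, so it must end at $1-\varepsilon^2$ or higher.

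In particular, $d$ belongs to the set $\mathcal G$ of Lemma 8 throughout each phase, and accumulates a drift of at least $\varepsilon-3\varepsilon^2$ in it. Summing over these $(1-o(1))D$ dimensions and the $R$ phases gives
$$\sum_{t<\tau}\bigl(\gamma_t+4\sqrt\varepsilon\,\|w^{(t)}\|_1\bigr)\ge(1-6\varepsilon)D\ln K.\tag{12}$$

**The progress available.** Apply Lemma 5(b) to the vectors with entries $b_i+4\sqrt\varepsilon$, where $b$ is from (8). Their norms are at most $\sqrt{\lambda_t}\,((2C_*)^{-1/2}+4\sqrt\varepsilon)$, and $\sum_{t<\tau}\lambda_t\le CN_0$. So the left side of (12) is at most
$$(1+2\varepsilon)\Bigl(\sqrt{C/C_*}+4\sqrt{2C\varepsilon}\Bigr)D\ln K+O(\ln^3D).$$
As $C<C_*$, this contradicts (12) when $\varepsilon$ is small enough. ∎

### 5.3 Discussion

Say that a class of moderate algorithms has *worst-case constant* $C$ if the following hold for every $\varepsilon>0$, each with probability $1-o(1)$. Some member of the class satisfies $N_{\rm Hit}\le(C+\varepsilon)N_0$ on every monotone function. Every member satisfies $N_{\rm Hit}>(C-\varepsilon)N_0$ on the linear function $f_{\rm TKV}$.

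**Corollary 1.** The worst-case constants are as follows.

| Class of moderate algorithms | Constant |
|---|---|
| ccGA | $2$ |
| UMDA and PBIL, fixed or adaptive | $e^2/8\approx0.92$ |
| Controls with sample sizes at most a constant $\lambda$ | $C_\lambda$ |
| All controls | $e/4\approx0.68$ |

*Proof.* For the upper bounds, we apply Theorem 1 with small $\varepsilon$ to the following settings.

- The ccGA has $\gamma=\eta$ and $\sigma^2=2\eta^2$. Take $\eta^{-1}=K\lceil(1+\varepsilon)D\ln K\ln D\rceil$.
- UMDA has $\gamma=H_\lambda-H_\mu$ and $\sigma^2=1/\mu$. Take $\mu=\lceil(1+\varepsilon)DK\ln K\ln D/4\rceil$ and $\lambda=\lceil e^2\mu\rceil$.
- For the last two rows, take
$$w_i=\frac{2-\varepsilon}{DK\ln K\ln D}\,(H_\lambda-H_{i-1}-1)_+,\tag{13}$$
with $\lambda$ a sufficiently large constant in the last row.

For the lower bounds, we apply Theorem 2. For the ccGA, take $b=(1/2,1/2)$. For UMDA and PBIL, take $b_i=\ln(\lambda/\mu)\mathbf 1\{i\le\mu\}$ and use $\mu\ln^2(\lambda/\mu)\le4\lambda/e^2$. For the last two rows, take $b_i=(s_i)_+$ and use Lemma 1(c). ∎

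For example, $C_2=4$, $C_4\approx1.69$ and $C_{10}\approx1.05$.

The same argument, with $b=\gamma w/\sigma^2$, shows that the multiples of a fixed non-negative weight vector with $\gamma>0$ have worst-case constant $\lambda\sigma^2/(2\gamma^2)$. By the Cauchy–Schwarz inequality, (13) is the only such shape that attains $C_\lambda$. For large $\lambda$ it is approximately proportional to $(\ln(\lambda/e)-\ln i)_+$. These are the logarithmic weights of CMA-ES (Hansen and Ostermeier, 2001), with the cutoff moved from $\lambda/2$ to $\lambda/e$.

For the ccGA, the upper bound applies to all linear functions and is smaller by a factor of order $K$ than the bound of Hamano et al. (2024) for KVal. Their failure probability is polynomially small, whereas ours is $o(1)$.

## 6 Runtime Analysis on KVal

KVal is $f_{\rm KV}(x)=\sum_{d,k}(K-k)K^{D-d}x_{d,k}$. It ranks search points lexicographically by their categories. Let
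$$N_{\rm KV}(\lambda)=D^2K\ln D\left(1+\frac{\ln^2K}{\lambda}\right),$$
where $\lambda\ge2$ may depend on $D$.

### 6.1 Upper Tail Bound of the Runtime on KVal

#### 6.1.1 Main Result and Outline of the Proof

In the first unsolved dimension, a rare optimal category typically takes the first rank when it is sampled. A large $w_1$ therefore makes it grow quickly. Once it appears in several samples per iteration, the lower ranks need weight too. We combine an extra weight on the first rank with a power law, and choose a potential to match.

**Theorem 3.** For every $\lambda\ge2$ there is a moderate control with fixed weights and sample size at most $\lambda$ such that $N_{\rm Hit}=O(N_{\rm KV}(\lambda))$ on KVal with probability $1-o(1)$.

#### 6.1.2 Details of the Proofs

*Proof of Theorem 3.* Corollary 1 covers $\lambda<16$. For $\lambda>\ln^2K$ we use the sample size $\lfloor\ln^2K\rfloor$. So assume $16\le\lambda\le\ln^2K$. With a small constant $\alpha>0$, set
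$$w_i=\eta\Bigl((\lambda/i)^{1/4}+\sqrt\lambda\,\mathbf 1\{i=1\}\Bigr),\quad\eta=\frac{\alpha\sqrt\lambda}{DK\ln K\ln D},\quad n=\left\lceil\frac{10^4D\ln K}{\eta\lambda^{3/2}}\right\rceil .$$
Then $\lambda n=O(N_{\rm KV}(\lambda))$, so it suffices to find $x^*$ within $n$ iterations.

We have $w_1\le2\eta\sqrt\lambda=O(1/(DK))$, $\|w\|_1=o(1)$ and $\sigma^2\le6\eta^2\lambda$. For small $\alpha$ this gives $n\sigma^2\le1/(K\ln D)$. By Lemma 4, with probability $1-o(1)$ all $\theta_{d,1}$ stay at least $1/(64K)$ until time $n$. We use the potential
$$\Psi=\sum_d\psi(\theta_{d,1}),\qquad\psi(p)=4p^{1/4}+\lambda^{-1/2}\ln p,$$
which can increase by at most $5D\ln K/\sqrt\lambda$. Below, $p=\theta_{d,1}\ge1/(64K)$ and $\Delta=\theta'_{d,1}-p$.

**First-order terms.** Suppose $\prod_{d'<d}\theta_{d',1}\ge1/2$. The points that begin with $d$ optimal categories are the best ones and have probability at least $p/2$. So for $q\le1/4$,
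$$\theta^{[q]}_{d,1}-p\ge\min\{1,p/(2q)\}-p\ge(1-p)\min\{1,p/(4q)\}.$$
Markov's inequality gives $\Pr(U_{j+1}\le4j/\lambda)\ge1/2$. By Lemmas 1(a) and 2,
$$\mathbb E_t\Delta\ge\frac{1-p}2\sum_{j\le\lambda/16}c_j\min\Bigl\{1,\frac{\lambda p}{16j}\Bigr\}.$$

Our weights satisfy $c_1\ge\eta\sqrt\lambda$ and $c_j\ge\eta(\lambda/j)^{1/4}/10$. If $\lambda p\le16$, the term $j=1$ gives $\mathbb E_t\Delta\ge(1-p)\eta\lambda^{3/2}p/32$. Otherwise the terms $j\le\lambda p/16$ give $\mathbb E_t\Delta\ge(1-p)\eta\lambda p^{3/4}/320$. In both cases
$$\psi'(p)\,\mathbb E_t\Delta\ge(1-p)\eta\lambda/320 .$$

If $P_\theta(x^*)<1/2$, the dimensions just considered have $\prod\theta_{d,1}<1/2$, and hence $\sum(1-\theta_{d,1})\ge1/2$. Every dimension has $\mathbb E_t\Delta\ge0$. So the first-order terms sum to at least $\eta\lambda/640$ when $P_\theta(x^*)<1/2$, and to at least $0$ always.

**Second-order terms.** The number $m$ of samples with $x_{d,1}=1$ is binomial, and $|\Delta|\le w_1(m+\lambda p)$. Thus $\mathbb E_t\Delta^2\le w_1^2(\lambda p+4\lambda^2p^2)$.

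Since $p+\Delta\ge p/2$ and $|\psi''(p)|\le\psi'(p)/p$, the Taylor remainder is at most $2\psi'(p)\Delta^2/p$ in absolute value. Using $\psi'(p)=O(K/\sqrt\lambda)$ and $p\psi'(p)\le2$, the expected remainders of all dimensions sum to
$$O(Dw_1^2\sqrt\lambda\,K)=O\Bigl(\frac{\alpha\lambda}{\ln K\ln D}\Bigr)\eta\lambda .$$
By (2), this is at most $\eta\lambda/1280$ for small $\alpha$.

**Fluctuations.** We have $|\psi(p+\Delta)-\psi(p)|\le2\psi'(p)|\Delta|$, and the right side has second moment $O(w_1^2K)$. The martingale part of each $\psi(\theta_{d,1})$, stopped if $\theta_{d,1}<1/(64K)$, therefore has variance $O(nw_1^2K)=O(1/\ln D)$. The martingale part of $\Psi$ is thus $o(D)$ in probability.

The probability of missing $x^*$ in more than $\ln D$ iterations with $P_\theta(x^*)\ge1/2$ is $o(1)$. So, up to an event of probability $o(1)$, missing $x^*$ for $n$ iterations forces $\Psi$ to increase by at least
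$$(n-\ln D)\frac{\eta\lambda}{640}-n\frac{\eta\lambda}{1280}-o(D)\ge\frac{7D\ln K}{\sqrt\lambda},$$
which is impossible. ∎

### 6.2 Lower Tail Bound of the Runtime on KVal

#### 6.2.1 Main Result and Outline of the Proof

The second half of the dimensions has almost no influence until most of the first half has concentrated on single categories. To concentrate, a dimension must move a constant amount of probability mass. It must also multiply some probability by $K^{\Omega(1)}$. These two requirements give the two terms of $N_{\rm KV}$.

**Theorem 4.** There is a constant $c>0$ such that every moderate algorithm with sample sizes at most $\lambda$ satisfies $\Pr(N_{\rm Hit}\le cN_{\rm KV}(\lambda))=o(1)$ on KVal.

#### 6.2.2 Details of the Proofs

*Proof of Theorem 4.* We use Section 4.2 with $\varepsilon=1/100$. The surrogate run ranks lexicographically by the first $\lfloor D/2\rfloor$ dimensions. Let $\mathcal G_t$ be the set of those dimensions in which no probability has exceeded $3/4$ up to time $t$. Each value of the ranking function has probability at most $(3/4)^{|\mathcal G_t|}$. By Lemma 6, it suffices to show that $|\mathcal G_\tau|\ge D/4$ with probability $1-o(1)$.

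Given $q$, let $y$ be a worst point with positive probability and $g_q(y)>0$. Let $P_d(q)$ be the probability that a sample agrees with $y$ in the first $d-1$ dimensions. If it does not agree, then by (4) those dimensions already determine $g_q$. Hence, for $d\le D/2$ and every $S$,
$$\theta_d^{[q]}(S)-\theta_d(S)\le\min\{1,\theta_d(S)P_d(q)/q\}.\tag{14}$$
The $m$-th element $d$ of $\mathcal G_t$ has $P_d(q)\le(3/4)^{m-1}$. Therefore
$$\sum_{d\in\mathcal G_t}\min\{1,P_d(q)/q\}\le4\ln(1/q)+5,\qquad\sum_{d\in\mathcal G_t}P_d(q)\le4.\tag{15}$$

**The budget $N=\alpha D^2K\ln D$.** Let $S=[\lceil K/2\rceil]$, a preferred set. By Lemmas 3(a) and 5(a) and the inequalities of Doob and Markov, with probability $1-o(1)$ the martingale part of $\theta_d(S)$ stays within $1/100$ until $\tau$ for all but $o(D)$ dimensions.

Such a dimension keeps $\theta_d(S)>1/4$. It can leave $\mathcal G_t$ only through $\theta_d(S)>3/4$, which requires an accumulated drift of at least $1/5$. By Lemma 1, (14) and (15), $|\mathcal G_\tau|<D/4$ then implies
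$$\sum_{t<\tau}\bigl(4\gamma_t+5\|w^{(t)}\|_1\bigr)\ge D/21 .$$
Apply Lemma 5(b) with $b_i=4(s_i)_++5$, so that $\|b\|_2^2\le81\lambda_t$. It bounds the left side by $O(\sqrt\alpha\,D)+o(D)$, a contradiction for a small constant $\alpha$.

This proves the theorem for $\lambda>\ln^2K$. For $\lambda\le\ln^2K$, it suffices to treat the following budget.

**The budget $N=\alpha N_0/\lambda$.** Define
$$\beta_{d,t}=\sum_{j<\lambda_t}c_j\,\mathbb E_t\bigl[P_d(U_{j+1})/U_{j+1}\bigr].$$
By (14), $\mathbb E_t\theta'_{d,k}\le(1+\beta_{d,t})\theta_{d,k}$ for all $k$. By (15) and $\mathbb E[1/U_{j+1}]=\lambda_t/j$, we have $\sum_{d\in\mathcal G_t}\beta_{d,t}\le8\lambda_tw_1^{(t)}$.

Lemma 3(a) gives $\mathbb E_t\|\theta'_d\|_2^2\le e^{2\beta_{d,t}}\|\theta_d\|_2^2+2\sigma_t^2$. Hence
$$\|\theta_d^{(t)}\|_2^2\exp\Bigl(-2\sum_{u<t}\beta_{d,u}\Bigr)+2\Bigl(v-\sum_{u<t}\sigma_u^2\Bigr)$$
is a non-negative supermartingale up to $\tau$, with initial value $K^{-1+o(1)}$. With probability $1-o(1)$, it stays below $K^{-1/2}$ for all but $o(D)$ dimensions.

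When such a dimension leaves $\mathcal G_t$, it has $\|\theta_d\|_2^2>9/16$, and so $\sum_{u<t}\beta_{d,u}\ge(\ln K)/5$. Thus $|\mathcal G_\tau|<D/4$ implies
$$\sum_{t<\tau}8\lambda_tw_1^{(t)}\ge D\ln K/21 .$$
Apply Lemma 5(b) with $b=(8\lambda_t,0,\dots,0)$, so that $\sum_{t<\tau}\|b^{(t)}\|_2^2\le64\lambda N$. It bounds the left side by $O(\sqrt\alpha\,D\ln K)+o(D)$, again a contradiction for small $\alpha$. ∎

### 6.3 Discussion

Theorems 3 and 4 give the relation between $K$ and the optimal sample size on KVal. The optimal runtime is inversely proportional to the permitted sample size until that size reaches order $\ln^2K$. After that it stays at $\Theta(D^2K\ln D)$.

For constant sample sizes, KVal has the worst-case order among linear functions. For large sample sizes it is easier than transposed KVal by a factor of order $\ln^2K$. Tuning the sample size on KVal therefore overstates what can be guaranteed on linear functions.

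## 7 Conclusion

We determined the best worst-case runtime of categorical IGO on linear functions, including its leading constant, over all sample sizes, non-negative moderate rank weights, and adaptation rules. Fixed logarithmic weights are optimal, and transposed KVal is a hardest function. On KVal, a sample size of order $\ln^2K$ is necessary and sufficient for the best order.

The lower bounds rest on the permanent loss of a category, so they do not apply to algorithms with margins. They also require (2) and (3), and they cover negative weights only for the ccGA. The exact constants for bounded $K$, and for general negative weights with a repair step, are not determined here.

## A Existing Theorems and Lemmas

**Loomis–Whitney inequality** (Loomis and Whitney, 1949; this form in Finner, 1992). Let $x$ have $D\ge2$ independent coordinates, and let $h_d\ge0$ not depend on coordinate $d$. Then
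$$\mathbb E\prod_dh_d(x)^{1/(D-1)}\le\prod_d(\mathbb Eh_d)^{1/(D-1)}.$$

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Y$ and $Y_1,\dots,Y_\lambda$ be square-integrable functions of $\lambda$ independent variables, where $Y_j$ does not depend on the $j$-th. Then $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$.

**Uniform order statistics** (Rényi, 1953). The vector $(\ln(1/U_j))_{j\le\lambda}$ has the law of $(\sum_{i=j}^\lambda E_i/i)_{j\le\lambda}$, with independent standard exponential $E_i$. For $1\le j<\lambda$, we have $\mathbb EU_{j+1}=(j+1)/(\lambda+1)$ and $\mathbb E[1/U_{j+1}]=\lambda/j$.

**Maximal inequalities.** A non-negative supermartingale satisfies $\Pr(\sup_tY_t\ge y)\le\mathbb EY_0/y$. A martingale with $M_0=0$ satisfies Doob's inequality $\Pr(\max_{t\le n}|M_t|\ge y)\le\mathbb EM_n^2/y^2$.

## B Proofs of the Lemmas

*Proof of Lemma 1.* (a) Put $c_\lambda=\lambda w_\lambda$, $U_{\lambda+1}=1$ and $M_j=\frac1j\sum_{i\le j}x^{\langle i\rangle}$. Summation by parts turns (1) into $\theta'=\theta+\sum_{j\le\lambda}c_j(M_j-\theta)$. Hence
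$$\xi=\sum_{j\le\lambda}c_j\bigl(M_j-\theta^{[U_{j+1}]}\bigr).$$
Given $U_{j+1}=q$, the $j$ best samples, taken in random order, are independent with law $g_qP_\theta/q$. So the $j$-th bracket has mean zero. Since $\theta^{[q]}_{d,k}\le\theta_{d,k}/q$, its $(d,k)$ entry has second moment at most $\theta_{d,k}\lambda/j^2$. Minkowski's inequality and $\sum_j|c_j|/j\le3w_1$ give the bound.

(b) By Appendix A, $\Gamma$ has the law of $\sum_i\alpha_iE_i$ with $\alpha_i=\frac1i\sum_{j<i}c_j\in[0,1]$. Its variance is therefore at most its mean. The mean is $\sum_{j<\lambda}c_j(H_\lambda-H_j)$, in which $w_i$ has coefficient
$$i(H_\lambda-H_i)-(i-1)(H_\lambda-H_{i-1})=s_i .$$

(c) We have $s_i=\mathbb E[\ln(1/U_i)-1]$. Jensen's inequality gives $\sum_is_i^2\le\lambda\,\mathbb E(E_1-1)^2=\lambda$ and $\sum_i(s_i)_+^2\le\lambda\,\mathbb E(E_1-1)_+^2=2\lambda/e$. Since $s_i\ge\ln(\lambda/i)-1$, a Riemann sum shows that the last bound is asymptotically exact.

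The scores $\tilde s_i$ for sample size $\lambda+1$ satisfy
$$s_i=\frac{\lambda+1-i}{\lambda+1}\,\tilde s_i+\frac i{\lambda+1}\,\tilde s_{i+1}.$$
Convexity gives $\sum_i(s_i)_+^2\le\frac\lambda{\lambda+1}\sum_i(\tilde s_i)_+^2$, that is, $C_{\lambda+1}\le C_\lambda$. ∎

*Proof of Lemma 2.* Let $h_d(x)=g_q(x^{d\to1})$. Monotonicity gives $h_d\ge g_q$, so $\theta^{[q]}_{d,1}/\theta_{d,1}=\mathbb Eh_d/q\ge1$.

Now let $q\ge P_\theta(x^*)$, so that $g_q(x^*)=1$. If $g_q(x)>0$, then $h_d(x)=1$ for at least one $d$. This is clear for $x=x^*$, and otherwise follows from (4) and monotonicity. Hence $\prod_dh_d\ge g_q^{D-1}$ everywhere. The Loomis–Whitney inequality gives $q^{D-1}\le\prod_d\mathbb Eh_d$, and we divide by $q^D$. ∎

*Proof of Lemma 3.* (a) For the ccGA, the squared increments themselves satisfy the bounds. For non-negative weights, let $Y=\sum_iw_ix_d^{\langle i\rangle}$. Delete one sample and recompute $Y$ from the others with the weights $w_1,\dots,w_{\lambda-1}$. If the deleted sample had rank $i$, the difference is
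$$w_ix_d^{\langle i\rangle}-\sum_{j>i}(w_{j-1}-w_j)x_d^{\langle j\rangle}.$$
This is a difference of two non-negative vectors, each with sum at most $w_i$. Its sum over $S$ is at most $w_i$ in absolute value, and its squared norm is at most $2w_i^2$. The Efron–Stein inequality, applied to the samples together with their tie-breaking variables, gives both bounds.

(b) The case $G=0$ is trivial. Otherwise, draw preliminary samples from $P_\theta(\cdot\mid x_d\in S)$, with tie-breaking variables, and let $w^0_j$ be the weights from their ranking. Independently draw Bernoulli($G$) variables $B_j$. Whenever $B_j=0$, redraw dimension $d$ of sample $j$ from $\theta_d$ conditioned on the complement of $S$.

The resulting samples have the correct law. Redrawing cannot increase a value of $f$. So a sample with $B_j=1$ keeps or improves its rank, and $\hat w_j\ge w_j^0$. The formula for $G'$ follows from $\sum_j\hat w_j=\sum_jw_j^0$. ∎

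The next proofs use the following bounds, for a Bernoulli($p$) variable $B$ and real $z$:
$$p(1-p)\phi(|z|)\le\ln\mathbb Ee^{-z(B-p)}\le\tfrac12pz^2e^{|z|}.\tag{16}$$
They hold because the middle term and its derivative vanish at $0$, and its second derivative is $p(1-p)e^{-z}/(1-p+pe^{-z})^2$. This lies between $p(1-p)e^{-|z|}$ and $pe^{|z|}$.

*Proof of Lemma 4.* Let $L=K\ln D$ and define $\ell_t$ for $t\le n$ by
$$\frac1{\ell_t}=\frac\varepsilon{8L}+\Bigl(1+\frac\varepsilon8\Bigr)\frac{(n-t)\sigma^2}2 .$$
Then $(1+\varepsilon/4)L\le\ell_t\le8L/\varepsilon$. Uniformly in $t$, we have $\ell_tw_1\to0$ and $\ell_{t+1}/\ell_t=1+O(1/n)$. For large $D$, therefore,
$$\ell_{t+1}-\ell_t=\Bigl(1+\frac\varepsilon8\Bigr)\frac{\ell_t\ell_{t+1}\sigma^2}2\ge\frac{\ell_{t+1}^2\sigma^2}2e^{\ell_{t+1}w_1}.$$
By Lemma 3(b) with $S=\{1\}$ and (16), $\exp(-\ell_t\theta^{(t)}_{d,1})$ is a supermartingale. It starts at a value of at most $D^{-1-\varepsilon/4}$, and it exceeds $D^{-\varepsilon/8}$ whenever $\theta^{(t)}_{d,1}<\varepsilon^2/(64K)$. The maximal inequality and a union bound over $d$ give a failure probability of at most $D^{-\varepsilon/8}$. ∎

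*Proof of Lemma 5.* Let $\Phi_t=\sum_i\phi(a_t|w_i^{(t)}|)$ and $\delta_t=a_{t+1}/a_t-1=(1-\varepsilon)\Phi_t/a_t$. Since $\phi(z)\le z$, we have $\delta_t\le1$. Hence
$$\sum_{t<\tau}\delta_t\le2\ln\frac{a_\tau}{a_0}=O(\ln D),\qquad\sum_{t<\tau}\frac{\delta_t}{a_{t+1}}=\frac1{a_0}-\frac1{a_\tau}\le\frac1{a_0}.\tag{17}$$
For $z\ge0$ we have $z^2\le(2+z)\phi(z)$, because the difference $(2+z)e^{-z}-2+z$ vanishes at $0$ and is increasing.

(a) This inequality gives $(1-\varepsilon)\sigma_t^2\le2\delta_t/a_t+\omega\delta_t$. By (17), $\sum_{t<\tau}\sigma_t^2=O(1/a_0+\omega\ln D)$, which is at most $K^{-1+o(1)}$ by (3).

(b) The same inequality implies $z\le\sqrt{2\phi(z)}+\phi(z)$. Thus
$$\sum_ib_i^{(t)}|w_i^{(t)}|\le\|b^{(t)}\|_2\frac{\sqrt{2\Phi_t}}{a_t}+\|b^{(t)}\|_\infty\frac{\Phi_t}{a_t}.$$
By (17), the second terms sum to $O(\ln^3D)$. Only $O(\ln D)$ iterations have $\delta_t>\varepsilon$, and for each of them the left side is $O(\ln^2D)$. The other iterations satisfy
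$$\frac{\Phi_t}{a_t^2}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\delta_t}{a_{t+1}}.$$
The claim follows from the Cauchy–Schwarz inequality over these iterations, (17), and $\sqrt{1+\varepsilon}/(1-\varepsilon)\le1+2\varepsilon$. ∎

*Proof of Lemma 6.* In the surrogate run, define
$$u_t(p)=(e^{-a_tp}-1/D)_+,\qquad Y_t=\prod_{d\in\mathcal W}\bigl(1-u_t(\theta^{(t)}_{d,1})\bigr).$$
By assumption 1, the entries $x^{\langle i\rangle}_{d,1}$ for $d\in\mathcal W$ are independent Bernoulli($\theta_{d,1}$) variables given $\mathcal F_t$.

Let $p=\theta_{d,1}$ with $d\in\mathcal W$. If $u_t(p)>0$, then $p<\ln D/a_0\le\varepsilon$ for large $D$. By (16) and $a_{t+1}\ge a_t$,
$$\ln\mathbb E_te^{-a_{t+1}p'}\ge-a_{t+1}p+(1-\varepsilon)p\sum_i\phi(a_t|w_i|)=-a_tp .$$
So $\mathbb E_tu_{t+1}(p')\ge u_t(p)$, which is trivially true also when $u_t(p)=0$. By conditional independence, $Y_t$ is a supermartingale. Therefore
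$$\Pr(Y_\tau=1)\le Y_0\le\exp\bigl(-(D^\varepsilon-1)/\ln D\bigr)=o(1).$$
Thus, with probability $1-o(1)$, some $d$ has $\theta^{(\tau)}_{d,1}<\ln D/a_\tau$.

Drive the true run and the surrogate run with the same randomness. By assumption 2, they agree until two samples of one iteration tie under $\tilde f_t$. By assumption 3, the probability of such a tie, or of sampling $x^*$, before $\tau$ is at most $2N^2e^{-\ln^2D}+o(1)=o(1)$. So with probability $1-o(1)$, the true run reaches $\tau$ without sampling $x^*$ and has some $\theta^{(\tau)}_{d,1}<\ln D/a_\tau$.

If $\lambda_0+\dots+\lambda_\tau>N$, then $N_{\rm Hit}>N$. Otherwise $a_\tau\ge(DK)^4$. By (1), $\theta_{d,1}$ cannot increase until this category is sampled. The probability of sampling it within $N$ further evaluations is at most $N\ln D/(DK)^4=o(1)$. ∎

*Proof of Lemma 7.* Let $G_t=\theta_d^{(t)}(S)$ and $h_t=\theta_d^{(t)}(S')/G_t$. All sums below run over $t<\tau'$.

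Generate each iteration as in the proof of Lemma 3(b), and reveal the categories within $S$ last. They affect neither $(w^0_j)$ nor $(\hat w_j)$. Writing $x^j$ for the $j$-th sample,
$$h_{t+1}-h_t=\frac1{G_{t+1}}\sum_jB_j\hat w_j\bigl(\mathbf 1\{x_d^j\in S'\}-h_t\bigr).$$
Given everything revealed earlier, this has mean zero and variance at most $Q_t=\sum_jB_j\hat w_j^2/G_{t+1}^2$. We set $Q_t=\infty$ if $G_{t+1}=0$.

To bound $\sum Q_t$, put
$$z_t=\frac1{G_t}\sum_jw_j^0(B_j-G_t),\qquad y_t=\frac1{G_t^2}\sum_jB_j(w^0_j)^2 .$$
Then $\mathbb E_tz_t=0$, and both $\mathbb E_tz_t^2$ and $\mathbb E_ty_t$ are at most $\sigma_t^2/G_t$. Stop when $G_t<G_0/2$. Since $v/G_0\le K^{-\varepsilon+o(1)}$, the inequalities of Doob and Markov show that, with probability at least $1-K^{-\varepsilon/2+o(1)}$, all stopped partial sums satisfy
$$\Bigl|\sum z_t\Bigr|\le\tfrac14,\qquad\sum z_t^2\le\tfrac14,\qquad\sum y_t\le K^{-\varepsilon/2}.$$

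On this event $|z_t|\le1/2$, and every partial sum of $\ln(1+z_t)\ge z_t-z_t^2$ is at least $-1/2$. As $G_{t+1}=G_t(1+z_t)+\zeta_t$, we get $G_t\ge e^{-1/2}G_0$. So the stop never occurs. Moreover $G_{t+1}\ge G_t/2$, and
$$\sum\frac{\zeta_t}{G_{t+1}}\le\sum\ln\frac{G_{t+1}}{G_t(1+z_t)}\le\ln K+1 .$$
When $B_j=1$, we have $\hat w_j^2\le(w_j^0)^2+2\omega(\hat w_j-w_j^0)$. Hence, for large $D$,
$$\sum Q_t\le4\sum y_t+\frac{4\omega}{G_0}(\ln K+1)\le5K^{-\varepsilon/2}.$$

Finally, stop the martingale $h_t$ just before $\sum Q_t$ exceeds $5K^{-\varepsilon/2}$. This is allowed because $Q_t$ is revealed before the increment of $h_t$. By Doob's inequality, the stopped martingale deviates from $h_0=|S'|/|S|$ by more than $\varepsilon^2/2$ with probability $O(K^{-\varepsilon/2})$. ∎

## References

- Adak, S. and Witt, C. (2025a). A runtime analysis of the multi-valued compact genetic algorithm on generalized LeadingOnes. arXiv:2501.09514.
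- Adak, S. and Witt, C. (2025b). Improved runtime analysis of a multi-valued compact genetic algorithm on two generalized OneMax problems. arXiv:2503.21439.
- Akimoto, Y., Auger, A., and Hansen, N. (2020). Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832.
- Akimoto, Y., Shirakawa, S., Yoshinari, N., Uchida, K., Saito, S., and Nishida, K. (2019). Adaptive stochastic natural gradient method for one-shot neural architecture search. *ICML*.
- Arnold, D. V. (2006). Weighted multirecombination evolution strategies. *Theoretical Computer Science*, 361.
- Ben Jedidia, F., Doerr, B., and Krejca, M. S. (2024). Estimation-of-distribution algorithms for multi-valued decision variables. *Theoretical Computer Science*. arXiv:2302.14420.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
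- Doerr, B. and Zheng, W. (2020). Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 24.
- Droste, S. (2006). A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5.
- Feller, W. (1951). Diffusion processes in genetics. *Second Berkeley Symposium on Mathematical Statistics and Probability*.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20.
- Haldane, J. B. S. (1957). The cost of natural selection. *Journal of Genetics*, 55.
- Hamano, R., Uchida, K., Shirakawa, S., Morinaga, D., and Akimoto, Y. (2024). Tail bounds on the runtime of categorical compact genetic algorithm. *Evolutionary Computation*. arXiv:2407.07388.
- Hansen, N. and Ostermeier, A. (2001). Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9.
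- Krejca, M. S. and Witt, C. (2026). Runtime analysis of a compact genetic algorithm on a truly multi-valued OneMax function. arXiv:2605.29477.
- Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55.
- Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18.
- Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4.
- Savage, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. *Annals of Mathematical Statistics*, 27.
- Witt, C. (2018). Domino convergence: Why one should hill-climb on linear functions. *GECCO*.
- Yamada, Y., Uchida, K., and Shirakawa, S. (2026). Weight adaptation for improving parallel performance of adaptive stochastic natural gradient. arXiv:2606.19861.
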